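# Totally Asynchronous Decentralized Optimization Without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study convex optimization over a fixed, strongly connected directed network. The nodes are anonymous, know their out-degrees, and send feedback-free broadcasts over reliable first-in-first-out links. We give a variant of push-sum dual averaging that converges to the exact optimal value whenever all nodes keep updating and all messages are eventually read. It needs no physical clock, no random activation model and no bound on delays, and nodes never wait. For Lipschitz objectives the error after $n$ asynchronous rounds is $O(1/\sqrt n)$. The constant is independent of the schedule and polynomial in the network size and in a hitting time $H$ of the random walk on the network. This hitting time is polynomial on balanced networks, but can be exponential on others. When the parameters are tuned to the topology and the objective class, and each link has a latency bound (unknown to the nodes), the error at time $t$ is $O(\sqrt{H\bar\tau/t})$, where $\bar\tau$ is a weighted *average* of these bounds. With such tuning we also obtain an accelerated linear rate for unconstrained, smooth, strongly convex problems. The results rest on showing that the conserved push-sum weight defines a network-wide clock whose skew is bounded on every schedule.

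## I. INTRODUCTION

A network of $N\ge2$ nodes must solve

$$\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x)\qquad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex and only node $i$ can query the convex function $f_i$. Nodes work at their own pace and push messages to their out-neighbours without receiving acknowledgements.

Rabbat and Tsianos [1] showed that unequal update rates bias the natural algorithm for this setting. They removed the bias by weighting each gradient by the time elapsed since the node's previous update. Their theorem assumes a global clock, independent Poisson activations and instantaneous delivery, and it gives convergence in expectation without a rate. They raise the questions of almost sure convergence and of more general update processes.

We ask whether any of the three timing assumptions is needed. We work in the *totally asynchronous* model [2], where silences and delays are finite but otherwise arbitrary.

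### A. Related Work

Distributed dual averaging [3], [4] has rates that depend explicitly on the topology. Push-sum [5] extends it and the subgradient method to synchronous directed networks [6], [7].

Deterministic analyses of asynchronous push-sum methods generally bound the delays and the gaps between updates. Under such bounds, gradient-push reaches a neighbourhood of the optimum [8], a propagated counter makes the subgradient method exact [9], and gradient tracking gives a linear rate [10]. The constants are exponential in the asynchrony bound $B$. For example, the contraction factor in [11, Theorem 6] is $1-N^{-\Theta(NB)}$. For averaging, slowly growing gaps are allowed in [12]. Section IV shows that some restriction of this kind is unavoidable for ordinary push-sum.

Polynomial bounds are known for Poisson-driven consensus on balanced networks [13], and for optimization on undirected networks with known delay bounds [14]. On undirected networks, total asynchrony has been treated for averaging with acknowledgements [15], and for methods that converge to an approximate solution [16]. A synchronizer [17] or a coordinator with spanning trees [18] also tolerates arbitrary timing, but requires structural knowledge that our nodes lack.

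### B. Contribution

We make two changes to the method of [1].

1. Elapsed time is measured by the amount of push-sum weight that has circulated. If a node or link stalls, weight accumulates behind it and every clock in the network stops within a bounded margin.
2. Each node keeps one unit of weight permanently and mixes it with part of the passing traffic. This restores geometric averaging.

On fixed networks with reliable first-in-first-out (FIFO) links, the resulting method is exact on every fair execution, with constants that do not depend on the execution. A message consists of one vector and two scalars. We are not aware of an earlier guarantee of this kind for anonymous, feedback-free nodes that never wait.

Several ingredients are borrowed. Propagating a maximum is the mechanism of Lamport's clocks [19], and it is used for step sizes in [9]. Conserved weight is used for termination detection in [20]. Hitting times control flow discrepancies in rotor walks [21], and maximum principles are standard for asynchronous iterations [2]. Our two stores of mass resemble the surplus method [22]. Running an accelerated method over repeated averaging steps is also standard [23]. The new steps are the schedule-independent flow estimate of Lemma 1 and the clock and mixing bounds derived from it.

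## II. MODEL AND PROBLEM SETUP

### A. Notation

The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes a universal constant that may change between occurrences. We write $v(k)$ for the value of a variable $v$ just after the $k$th update in the network. Arithmetic is exact.

### B. Objective Functions

Let $x^*$ be a minimizer of (1), assumed to exist. We use one of the following assumptions at a time.

*Assumption 1:* Each $f_i$ is convex and $L$-Lipschitz on $\mathcal X$, and its oracle returns subgradients of norm at most $L$.

*Assumption 2:* We have $\mathcal X=\mathbb R^d$, each $f_i$ is convex with a $\Gamma$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We put $Q=\Gamma/\mu$.

Under Assumption 1, fix a continuous, nonnegative, 1-strongly convex function $h$ on $\mathcal X$ with $h(x^*)\le R^2$. The map $\Pi(z,\beta)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\beta h(x)\}$ satisfies

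$$\|\Pi(z,\beta)-\Pi(z',\beta')\|\le\|z/\beta-z'/\beta'\|. \tag{2}$$

### C. Network Topology

*Assumption 3:* The directed graph is fixed and strongly connected, and each node has a self-loop. Node $i$ knows its out-degree $D_i$, counting the loop.

Consider the random walk that leaves each node along a uniformly chosen outgoing link. Let $\nu$ be its stationary distribution. Link $a=(i\to j)$ is traversed with stationary frequency $q_a=\nu_i/D_i$. Define

$$H=\max_{i,a}\ \mathbb E_i[\text{number of steps until link }a\text{ is traversed}],\qquad \kappa=N\max_i\nu_i .$$

The mean return time to link $a$ is $1/q_a$. Hence $Hq_a\ge1$, $H\nu_i\ge1$, and $1\le\kappa\le N\le H$.

### D. Asynchronous Time Model

Each link, including each loop, is a FIFO queue. An *execution* is a sequence of updates $k=1,2,\dots$. At update $k$, a node $n_k$ reads and removes some number, possibly zero, of the oldest messages in each of its incoming queues. It then appends one message to each outgoing queue. An adversary chooses the nodes and the numbers read, and may base these choices on the data. A node does not know its in-degree or the sender of a message.

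*Assumption 4:* The execution is *fair*: every node updates infinitely often and every message is eventually read.

A *round* is a stretch of consecutive updates during which all messages queued at its start are read. Every fair execution splits into infinitely many rounds.

## III. ALGORITHM DESCRIPTION

Fix a parameter $S\ge1$. A message is a triple consisting of a weight, a vector and a time stamp. Node $i$ stores a weight counter $U_i$, a logical clock $\theta_i$, and a vector $r_i$ that we call its *reservoir*. All three start at zero. Initially each loop holds the message $(1,0,0)$ and the other queues are empty.

At an update, node $i$ sums the weights and the vectors of the messages it reads, obtaining $w$ and $z$. It then computes

$$U_i\leftarrow U_i+w,\qquad \theta_i\leftarrow\max\{\theta_i,\ U_i,\ \text{stamps just read}\}, \tag{3a}$$

$$\varphi=\min\{1,\ \lfloor\theta_i/S\rfloor/U_i\}, \tag{3b}$$

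$$r'=\frac{r_i+\varphi z}{1+\varphi w},\qquad z'=(1-\varphi)z+\varphi w\,r', \tag{3c}$$

$$r_i\leftarrow r'+\xi, \tag{3d}$$

with $\varphi=0$ if $U_i=0$. Finally it broadcasts $(w/D_i,\ z'/D_i,\ \theta_i)$.

Step (3c) mixes a fraction $\varphi$ of the traffic with a reservoir of unit weight, and $r'+z'=r_i+z$. The total weight is $2N$, half in the reservoirs and half in circulation. The input $\xi$ depends on the task.

*Averaging.* To average vectors $c_1,\dots,c_N$, start instead from $r_i=c_i$ and the loop message $(1,c_i,0)$, and take $\xi=0$.

*Dual averaging.* Fix $\beta_0>0$ and put $\beta(\theta)=\beta_0\sqrt{\theta+S}$. Node $i$ maintains $x_i=\Pi(2r_i,\beta(\theta_i))$ and computes a subgradient $g_i$ of $f_i$ at $x_i$ between updates. If update $k$ occurs at node $i$, it uses

$$\alpha_k=\theta_i(k)-\theta_i(k-1),\qquad \xi_k=\alpha_k\,g_i(k-1). \tag{4}$$

This is the elapsed-time rule of [1], applied to the logical clock. The output is the running average

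$$\hat x_i(k)=\frac1{\theta_i(k)}\sum_{s\le k:\,n_s=i}\alpha_s\,x_i(s-1).$$

*Accelerated method.* Fix a period $A$ and let $\omega=(\sqrt Q-1)/(\sqrt Q+1)$. Start from $x_i^{-1}=x_i^0=y_i^0=0$. For $p\ge1$ define

$$v_i^p=x_i^{p-1}+\omega(x_i^{p-1}-x_i^{p-2}),\qquad y_i^p=v_i^p-\nabla f_i(v_i^p)/\Gamma .$$

At its first update with $\theta_i\ge(2p-1)A$, node $i$ inputs $\xi=y_i^p-y_i^{p-1}$. At its first update with $\theta_i\ge2pA$, it records $x_i^p=2r_i$. All other inputs are zero.

## IV. CHALLENGES OF PUSH-SUM UNDER ARBITRARY SCHEDULES

Ordinary push-sum, which estimates the average by the current ratio of value to weight, can fail even without delays. Take the ring $1\to2\to3\to4\to1$ with unit weights and values $(1,1,-1,-1)$. An updating node keeps half of its mass and sends half. In phase $p$, nodes 1 and 3 (for odd $p$) or nodes 2 and 4 (for even $p$) update $m_p$ times each.

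*Proposition 1:* If $\sum_{p\le P}2^{-m_p}\le1/4$, then after phase $P$ some node has ratio at least $1/2$, although the average is $0$.

*Proof:* Call the weight that starts at nodes 1 and 2 positive, and the rest negative. Phase 1 gathers the two kinds at nodes 2 and 4, respectively. Each later phase moves both packets one step. Phase $p$ leaves behind at most a fraction $2^{-m_p}$ of each packet. So after phase $P$, one node holds at least $3/2$ units of positive weight and at most $1/2$ unit of negative weight. ∎

With $m_p=m$, all nodes have the same long-run rate and each updates in every window of $4m$ updates. Averaging nevertheless takes more than $2^{m-2}$ phases. With $m_p=p+2$, the execution is fair and push-sum does not converge to the average. The protocol itself must therefore change.

## V. CONVERGENCE RESULTS

Assumptions 3 and 4 hold throughout, and the proofs are in the Appendix. We measure progress by

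$$\Theta(k)=\frac1N\sum_{i=1}^NU_i(k),$$

the mean number of hops made by the circulating weight.

**Theorem 1 (Clock):** For all $j$ and $k$,

$$\kappa\,(\Theta(k)-6H)\le\theta_j(k)\le\kappa\,(\Theta(k)+H).$$

Moreover:

(a) After $n$ rounds, $\Theta\ge n$.

(b) Suppose every message on link $a$ is read within physical time $\tau_a$ of entering the queue, and put $\bar\tau=\sum_aq_a\tau_a$. Then $\Theta\ge t/\bar\tau-2H$ at time $t$.

(c) With independent Poisson updates of rates $\lambda_i$ and instantaneous delivery, as in [1], we have $\Theta/t\to1/\sum_i(\nu_i/\lambda_i)$ almost surely.

Averaging and dual averaging converge for every $S$. Sharper bounds hold when

$$S\ge2048\,\kappa H. \tag{5}$$

This condition involves only the topology.

**Theorem 2 (Averaging):** Let $\bar c$ be the mean of the $c_i$ and let $\varepsilon_0=\max_i\|c_i-\bar c\|$. For every $S\ge1$ and all $j,k$,

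$$\|r_j(k)-\bar c\|\le C\sqrt N\,\varepsilon_0\exp\Big(-\frac{\Theta(k)}{CSN^2H^2}\Big).$$

Under (5), $\|r_j(k)-\bar c\|\le C\varepsilon_0\exp(-\kappa\Theta(k)/(CS))$.

The main result is the following.

**Theorem 3 (Convex problems):** Let Assumption 1 hold, and run dual averaging with any $S\ge1$ and $\beta_0>0$. Put $\Lambda=S$ if (5) holds, and $\Lambda=SN^4H^3$ otherwise. Whenever $\theta_j(k)\ge S$,

$$f(\hat x_j(k))-f(x^*)\le\frac{2\beta_0R^2+CL^2\Lambda/\beta_0}{\sqrt{\theta_j(k)}}.$$

In particular, under (5) and with $\beta_0=L\sqrt S/R$, the error is at most $CLR\sqrt{S/\theta_j(k)}$.

**Theorem 4 (Smooth, strongly convex problems):** Let Assumption 2 and (5) hold. There is a universal constant $C_1$ such that the accelerated method with $A=C_1S\log(2Q)$ satisfies, for all $j$ and $p\ge0$,

$$\|x_j^p-x^*\|\le2M\Big(1-\frac1{4\sqrt Q}\Big)^p,$$

where $M=2\sqrt Q\,\|x^*\|+\max_i\|x^*-\nabla f_i(x^*)/\Gamma\|$.

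By Theorem 1(a), every clock tends to infinity. Theorem 3 therefore gives exact convergence even if the nodes know nothing about the network beyond their out-degrees. Under (5), each node can also bound its own error by reading its own clock. In the Poisson model, Theorem 1(c) gives an almost sure $O(1/\sqrt t)$ rate for our method.

Suppose now that $S$ satisfies (5) and is of order $\kappa H$, and that $\beta_0$ is tuned as above. In the setting of Theorem 1(b), the physical times needed to reach a small error $\varepsilon$ are as follows.

| Task | Time |
|---|---|
| Averaging | $O(H\bar\tau\log(\varepsilon_0/\varepsilon))$ |
| Assumption 1 | $O(H\bar\tau\,L^2R^2/\varepsilon^2)$ |
| Assumption 2 | $O(H\bar\tau\sqrt Q\,\log(2Q)\log(M/\varepsilon))$ |

The algorithm does not use the bounds $\tau_a$.

## VI. EXAMPLES

*Balanced networks.* Suppose every in-degree equals the corresponding out-degree, as in an undirected graph. Let $m$ be the number of links and $\Delta$ the diameter, so that $q_a=1/m$. From node $j$, a given link $i\to j$ is traversed in $m$ steps on average, and hence $i$ is reached within that mean time. Applying this backwards along a shortest path shows that any node is reached within $\Delta m$ steps on average. Thus

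$$H\le(\Delta+1)m,\qquad H\bar\tau\le(\Delta+1)\sum_a\tau_a .$$

The times in the table are then polynomial in $N$ and linear in the latency bounds.

*Directed ring.* Any node is reached within $2N$ steps on average, so $H\le4N$ and $H\bar\tau\le2\sum_a\tau_a$. Suppose delivery is instantaneous, one node updates at least every $\tau\ge1$ seconds, and the others update at least every second. The averaging error then decays with time constant $O(N+\tau)$ on every such schedule. Synchronous push-sum, whose second eigenvalue has modulus $\cos(\pi/N)$, has time constant of order $N^2\tau$ when the slow node takes $\tau$ seconds.

The comparison is not always favourable. On an expander, $H\ge N$ is much larger than the mixing time, and a synchronized method can be faster. On unbalanced graphs, $H$ can be exponential in $N$.

## VII. CONCLUSIONS

On a fixed network with reliable FIFO links, exact push-only optimization needs neither a global clock nor any timing assumption beyond fairness. The circulating weight supplies the clock, and small reservoirs supply the mixing.

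We have not optimized the universal constants, which are large, and we do not claim that the dependence on $H$ is optimal. It remains open whether a mixing time can replace $H$ when progress is counted in rounds.

## APPENDIX: PROOFS

Fix a fair execution. The weights, the clocks and the numbers $\varphi$ depend only on the execution, not on the vectors. The *duration* of the interval of updates $(s,k]$ is $\Theta(k)-\Theta(s)$. The circulating weight totals $N$, so a single update has duration at most $1\le H$.

### A. Flow of a Conserved Quantity

A *free particle* sits in a queued message. When that message is read, the particle moves to a uniformly chosen one of the messages sent at that update.

*Lemma 1:* Let $(s,k]$ have duration $D$.

(i) The weight read from link $a$ during $(s,k]$ lies in $Nq_a[D-H,\,D+H]$. Hence the weight read by node $j$ lies in $N\nu_j[D-H,\,D+H]$.

(ii) Place a free particle in any message queued after update $s$. The expected number of times node $j$ reads it during $(s,k]$ lies in $\nu_j[D-4H,\,D+4H]$.

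*Proof:* Let $K$ be the transition matrix of the sequence of links traversed by the random walk. It is irreducible and $qK=q$. Let $m_a(b)\in[0,H]$ be the mean time for this chain to reach $a$ from $b$, with $m_a(a)=0$. The first-step equations and the return-time formula give $(I-K)m_a=\mathbf 1-\mathbf 1_a/q_a$. Multiplying on the left by a row vector $y$, we see that if $y(I-K)$ is a difference of two probability vectors, then

$$\Big|\frac{y_a}{q_a}-\sum_by_b\Big|\le H. \tag{6}$$

Put signed masses on the messages queued after update $s$, and forward them in the same way as the weights. Let $e_a$ be the initial mass on link $a$, and let $O_a(k)$ be the mass read from $a$ during $(s,k]$. The mass that has entered the links by update $k$, including the initial mass, is the row vector $e+O(k)K$. The mass still queued is $e+O(k)K-O(k)$.

For (i), take the masses to be the weights divided by $N$. Then $O(k)(I-K)$ is the initial distribution minus the current one, and $\sum_aO_a(k)=D$. Apply (6), and note that the $q_a$ of the links entering $j$ sum to $\nu_j$.

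For (ii), take a unit mass on the chosen message minus the weights divided by $N$. Since $e$ sums to zero, there is a row vector $y$ with $y=e+yK$ and $\sum_ay_a=0$. By (6), $|y_a|\le Hq_a$. Thus $Y=y+2Hq$ satisfies

$$Y=e+YK,\qquad 1\le Hq_a\le Y_a\le3Hq_a .$$

We show by induction on $k$ that $O(k)\le Y$, starting from $O(s)=0$. Because link $a$ is FIFO, there are two cases.

- Only initial messages have been read from $a$. Then $O_a(k)\le1\le Y_a$.
- The messages read from $a$ are exactly the initial ones and those sent up to some update $k'$ with $s\le k'<k$. Then $O_a(k)=(e+O(k')K)_a\le(e+YK)_a=Y_a$.

The same argument applies with all signs reversed, so $|O_a(k)|\le3Hq_a$. Summing over the links entering $j$ and using (i) proves (ii). ∎

### B. Proof of Theorem 1

By Lemma 1(i),

$$|U_i(k)/(N\nu_i)-\Theta(k)|\le H. \tag{7}$$

Each clock value is a past or present value of some $U_i$, which gives the upper bound.

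For the lower bound we may assume $\Theta(k)>6H$. Let $i$ maximize $\nu_i$, and let $s'$ be the last index with $\Theta(s')<\Theta(k)-4H$. Then $\Theta(s')\ge\Theta(k)-5H$, so $U_i(s')\ge\kappa(\Theta(k)-6H)>0$.

Let $s\le s'$ be the last update of node $i$, and place a free particle in a message sent at update $s$. Every message that ever carries the particle has stamp at least $U_i(s')$. The duration of $(s,k]$ exceeds $4H$, so by Lemma 1(ii) node $j$ reads the particle with positive probability. Hence $\theta_j(k)\ge U_i(s')$.

(a) All $N$ units of circulating weight are read in each round.

(b) Divide the weights by $N$, so that one unit is queued at all times. By Lemma 1(i) and $qK=q$, the weight that has entered link $a$ by time $t$ is at most $1+q_a(\Theta+H)\le q_a(\Theta+2H)$. It stays there for at most $\tau_a$. Integrating the queued weight over $[0,t]$ gives $t\le\bar\tau(\Theta+2H)$.

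(c) Let $W_j(t)$ be the normalized weight waiting for node $j$, so that $\sum_jW_j=1$. The process $U_j/N-\lambda_j\int_0^tW_j$ is a martingale with predictable quadratic variation at most $\lambda_jt$. It is therefore $o(t)$ almost surely. Dividing by $\lambda_j$ and summing gives $\sum_jU_j/(N\lambda_j)=t+o(t)$, and (7) finishes the proof. ∎

### C. Mixing, and Proof of Theorem 2

A *configuration* $e$ assigns a real mass to each reservoir and each queued message. Write $e_j$ for the mass in reservoir $j$, and $\|e\|_1$ for the sum of all absolute masses. Configurations evolve by (3c) and the broadcast, without inputs. This evolution is linear and conserves total mass. The *weight configuration*, with mass 1 in each reservoir and its weight in each message, follows this evolution.

Equivalently, a configuration evolves like the law of a particle. When the particle is read, it is *captured* by the reservoir with probability $\varphi/(1+\varphi w)$, and otherwise moves as a free particle. When it is in the reservoir of the updating node, it stays with probability $1/(1+\varphi w)$, and otherwise is *released* into a uniformly chosen outgoing message.

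*Lemma 2:* Under (5), every configuration with total mass zero satisfies, for $s\le k$,

$$|e_j(k)|\le C\exp\Big(-\frac{\kappa(\Theta(k)-\Theta(s))}{CS}\Big)\Big(|e_j(s)|+\frac{\|e(s)\|_1}N\Big).$$

*Proof:* Put $T=S/\kappa$ and $\ell=T/256\ge8H$.

*Step 1: the size of $\varphi$.* Consider an update of node $j$. If $\varphi>0$ then $\theta_j\ge S$, so $\Theta\ge T-H\ge3H$. Theorem 1 and (7) give

$$\varphi\le\frac{\Theta+H}{TN\nu_j(\Theta-H)}\le\frac2{TN\nu_j}.$$

If $\Theta\ge2T$ then $\theta_j\ge S$, so $\lfloor\theta_j/S\rfloor\ge\theta_j/(2S)$. Also $(\Theta-6H)/(\Theta+H)\ge2/3$ and $T\nu_j\ge1$. Hence $\varphi\ge1/(3TN\nu_j)$.

Lemma 1(i), applied to a single update, gives $\varphi w\le4H/T\le1/3$. The capture probability at node $j$ is therefore always at most $2/(TN\nu_j)$, and it is at least $1/(4TN\nu_j)$ once $\Theta\ge2T$.

*Step 2: upper bounds.* Consider an interval of duration at most $3\ell+1$. Call the path of the particle from a message until its next capture a *flight*. By Lemma 1(ii), a free particle is read by $j$ at most $4\ell\nu_j$ times in expectation. So a flight ends at $j$ within the interval with probability at most $8\ell/(TN)=1/(32N)$, and it ends somewhere with probability at most $1/32$.

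The expected number of flights is thus at most $32/31$. A particle that starts outside reservoir $j$ therefore ends inside it with probability at most $1/N$. Also, by Lemma 1(i), a particle in a reservoir stays until the end of the interval with probability at least $1-\sum\varphi w\ge1-8\ell/T\ge1/2$.

*Step 3: lower bounds.* Consider an interval that starts with $\Theta\ge2T$ and has duration in $[\ell,\ell+1]$. A free particle is read by $j$ between $\ell\nu_j/2$ and $2\ell\nu_j$ times in expectation, and the upper bound also holds on subintervals.

Let $\gamma_1,\gamma_2,\dots$ be the capture probabilities at the successive reads of a free particle in the interval. The probability that a particle starting in a message is first captured at $j$, within the interval, is

$$\mathbb E\sum_{u\text{ at }j}\gamma_u\prod_{v<u}(1-\gamma_v)\ \ge\ \mathbb E\sum_{u\text{ at }j}\gamma_u-\mathbb E\sum_v\gamma_v\sum_{u>v,\ u\text{ at }j}\gamma_u .$$

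The first term is at least $\ell/(8TN)$. Conditioning on the path up to read $v$ bounds the second by $(4\ell/T)\cdot4\ell/(TN)$. The difference is at least $\ell/(16TN)=2^{-12}/N$.

Over the updates of any one node in the same interval, $\sum\varphi w\ge(\ell-H)/(3T)\ge2^{-10}$. A particle in its reservoir is therefore released with probability at least $1-1/(1+\sum\varphi w)\ge2^{-11}$.

*Step 4: contraction.* Call an interval a *block* if its duration lies in $[3\ell,3\ell+1]$, and call it *late* if it starts with $\Theta\ge2T$. Put $c=2^{-24}$. Combining release, capture and staying shows that, from any starting position and for every $j$, the particle ends a late block in reservoir $j$ with probability at least $c/N$. In particular, it ends outside any given reservoir with probability at least $c/2$.

A late block therefore maps a zero-mass configuration $e$ to a configuration $e'$ with

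$$\|e'\|_1\le(1-c)\|e\|_1,\qquad |e_j'|\le(1-c/2)|e_j|+\|e\|_1/N .$$

On any interval of duration at most $3\ell+1$, the same inequalities hold with $c$ replaced by $0$. So the quantity $|e_j|+2\|e\|_1/(cN)$ shrinks by the factor $1-c/2$ on a late block, and grows by at most the factor $1+c/2$ on any other such interval.

Split $(s,k]$ into blocks and one shorter remainder. At most 172 of the blocks are not late, and the lemma follows. ∎

For a configuration that vanishes on messages of weight zero, let $\rho_m$ be the ratio of mass to weight in a message $m$ of weight $w_m>0$. Define the energy $E=\sum_je_j^2+\sum_mw_m\rho_m^2$.

*Lemma 3:* For every $S\ge1$ and every such configuration with total mass zero,

$$E(k)\le C\exp\Big(-\frac{\Theta(k)-\Theta(s)}{CSN^2H^2}\Big)E(s).$$

*Proof:* Updates with $w=0$ change nothing. An update with $w>0$ first merges the messages read into a parcel of ratio $\rho=z/w$. It then mixes weight $\varphi w$ of this parcel with the reservoir, and finally recombines the parcel. Each operation replaces ratios by their weighted mean, so $E$ never increases.

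Once $\Theta\ge S+6H$, we have $\theta_i\ge\max\{S,U_i\}$ and hence $\varphi\ge1/(2S)$. The energy lost at update $u$ is then

$$\delta_u\ge\sum_{m\text{ read}}w_m(\rho_m-\rho)^2+\frac{w(\rho-r')^2}{2S}.$$

Put $V_u=\sum_{m\text{ read}}w_m|\rho_m-\rho|+w|\rho-r'|$. Cauchy–Schwarz gives $V_u^2\le4Sw\delta_u$.

Take an interval of such updates with duration in $[3H,4H]$, and let $V=\sum V_u$ and $\delta=\sum\delta_u$. The weights read total at most $4NH$, so $V^2\le16SNH\delta$. An update moves its reservoir by $\varphi w|\rho-r'|\le V_u$. The total movement of all reservoirs in the interval is thus at most $V$.

By Lemma 1(i), at least $2N$ units of weight are read from each link. At least $N$ of them belong to messages that are both sent and read within the interval. For such a message, define its *gap* as the distance between the sender's reservoir just after sending and the receiver's reservoir just after reading.

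An outgoing ratio lies between the sender's $\rho$ and $r'$. The triangle inequality therefore gives $\sum_mw_m\,\mathrm{gap}_m\le2V$. So the smallest gaps on the individual links sum to at most $2V/N\le V$. By connectivity, all reservoir values occurring in the interval lie within $2V$ of each other.

By the FIFO property, every message queued at the end was sent during the interval. Since the total mass is zero, the final energy is at most the weighted sum of squared deviations from any number. Taking this number to be a reservoir value yields

$$E_{\rm end}\le4NV^2+2\Big(4NV^2+\sum_uw(\rho-r')^2\Big)\le12NV^2+4S\delta\le196\,SN^2H\,\delta .$$

Since $\delta=E_{\rm start}-E_{\rm end}$, each such interval divides $E$ by at least $1+1/(196SN^2H)$. The initial duration $S+6H$ and a final incomplete interval are absorbed into $C$. ∎

To prove Theorem 2, subtract $\bar c$ times the weight configuration from the state, and take the inner product with an arbitrary unit vector. The resulting configuration has total mass zero, and initially $|e_j|\le\varepsilon_0$, $\|e\|_1\le2N\varepsilon_0$ and $E\le2N\varepsilon_0^2$. Apply Lemma 2, or Lemma 3 together with $|e_j|\le\sqrt E$. ∎

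### D. Proof of Theorem 3

*Tracking.* Let $e^{(s)}$ start just after update $s$ as a unit mass in reservoir $n_s$, minus the weight configuration divided by $2N$. By linearity,

$$2r_j(k)-\frac1N\sum_{s\le k}\xi_s=2\sum_{s\le k}e_j^{(s)}(k)\,\xi_s . \tag{8}$$

Initially $e^{(s)}$ has total mass zero, energy at most 1, and

$$|e_j^{(s)}|+\|e^{(s)}\|_1/N\le\mathbf 1\{j=n_s\}+3/N. \tag{9}$$

By Theorem 1, the $\alpha_s$ of one node sum to at most $9\kappa H$ over the updates whose values $\Theta(s)$ lie in a range of length $H$. Group the terms of (8) into such ranges and sum the geometric series supplied by Lemma 2 or Lemma 3. The norm of (8) is then at most $CL\Lambda_0$, where $\Lambda_0=S$ under (5) and $\Lambda_0=SN^4H^2$ otherwise. In both cases $\kappa H\le\Lambda_0$.

*A centralized trajectory.* For an update $k$ of node $i$ and $\sigma\in(\theta_i(k-1),\theta_i(k)]$, put

$$x_i[\sigma]=x_i(k-1),\qquad g_i[\sigma]=g_i(k-1),\qquad\sigma^-=\theta_i(k-1).$$

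All clocks diverge, so these are defined for every $\sigma>0$. Let

$$\bar g[\sigma]=\frac1N\sum_ig_i[\sigma],\qquad Z(\sigma)=\int_0^\sigma\bar g,\qquad y(\sigma)=\Pi(Z(\sigma),\beta(\sigma)).$$

Theorem 1 gives $|\theta_l(k-1)-\sigma|\le8\kappa H$ for every node $l$. The inputs of node $l$ before update $k$ sum to $\int_0^{\theta_l(k-1)}g_l$. The tracking bound therefore gives $\|2r_i(k-1)-Z(\sigma)\|\le CL\Lambda_0$.

We also have $\|Z(\sigma)\|\le L\sigma$ and $\sigma(1-\beta(\sigma^-)/\beta(\sigma))\le\sigma-\sigma^-\le8\kappa H$. By (2), $\|x_i[\sigma]-y(\sigma)\|\le CL\Lambda_0/\beta(\sigma^-)$.

Finally, $\sigma\le\chi(\sigma^-+S)$ with $\chi=\max\{1,8\kappa H/S\}$. Here $\chi=1$ under (5), and $\chi\le8H^2$ always. Hence

$$\|x_i[\sigma]-y(\sigma)\|\le\frac{CL\Lambda}{\beta_0\sqrt\sigma}. \tag{10}$$

*Optimization error.* Let $\Psi(\sigma)=\min_{x\in\mathcal X}\{\langle Z(\sigma),x\rangle+\beta(\sigma)h(x)\}$. Since $h\ge0$ and $\beta$ increases, $\Psi(0)\ge0$ and

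$$\Psi(\sigma')-\Psi(\sigma)\ge\langle Z(\sigma')-Z(\sigma),y(\sigma')\rangle\qquad(\sigma'>\sigma).$$

The function $y$ is continuous, so summing over finer and finer partitions gives $\int_0^\theta\langle\bar g,y\rangle\le\Psi(\theta)$. Comparing the minimum with its value at $x^*$ yields

$$\int_0^\theta\langle\bar g,y-x^*\rangle\le\beta(\theta)R^2. \tag{11}$$

At each $\sigma$, convexity and the Lipschitz bound give

$$f(x_j[\sigma])-f(x^*)\le\langle\bar g[\sigma],y(\sigma)-x^*\rangle+3L\max_i\|x_i[\sigma]-y(\sigma)\| .$$

Integrate up to $\theta=\theta_j(k)\ge S$, use (10) and (11), and divide by $\theta$. Since $\hat x_j(k)$ is the mean of $x_j[\sigma]$ over $(0,\theta]$, Jensen's inequality completes the proof. ∎

### E. Proof of Theorem 4

Let $\bar y^p$ be the mean of the $y_i^p$, with $\bar y^{-1}=0$. Define

$$\eta_p=\max_i\|x_i^p-\bar y^p\|,\qquad J_p=\max_i\|y_i^p-y_i^{p-1}\| .$$

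By Theorem 1, the update at which a node's clock first reaches $\sigma>0$ satisfies $|\kappa\Theta-\sigma|\le7\kappa H$. Take $C_1$ large enough that $A\ge S$. Then every input of stage $l\le p$ precedes every recording of stage $p$ by at least $(p-l+1)A/2$ in $\kappa\Theta$. All inputs of later stages come after those recordings. For large $C_1$, equations (8) and (9) and Lemma 2 therefore give

$$\eta_p\le\sum_{l=1}^p\zeta^{\,p-l+1}J_l,\qquad\zeta=\frac1{960Q}. \tag{12}$$

We use the standard potential inequality for Nesterov's method [24, Ch. 4]. Put

$$W(x,x^-)^2=\frac2\mu\big(f(x)-f(x^*)\big)+\|x^-+\sqrt Q\,(x-x^-)-x^*\|^2 .$$

For any $x$ and $x^-$, let $v=x+\omega(x-x^-)$ and $x^+=v-\nabla f(v)/\Gamma$. The inequality states that $W(x^+,x)^2\le(1-1/\sqrt Q)\,W(x,x^-)^2$.

Strong convexity gives $\|x-x^*\|\le W(x,x^-)$. The bound $\|\nabla f\|^2\le2\Gamma(f-f(x^*))$ shows that $W$ is $2\sqrt Q$-Lipschitz in its first argument.

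Write $W_p=W(\bar y^p,\bar y^{p-1})$ and $W_{-1}=\|x^*\|$. Each map $v\mapsto v-\nabla f_i(v)/\Gamma$ is nonexpansive. So $\bar y^p$ is within $2\eta_{p-1}+\eta_{p-2}$ of the exact step from $(\bar y^{p-1},\bar y^{p-2})$. With $y_i^*=x^*-\nabla f_i(x^*)/\Gamma$, we obtain for $p\ge1$

$$W_p\le\Big(1-\frac1{2\sqrt Q}\Big)W_{p-1}+2\sqrt Q\,(2\eta_{p-1}+\eta_{p-2}), \tag{13}$$

$$\|y_i^p-y_i^*\|\le2(W_{p-1}+\eta_{p-1})+W_{p-2}+\eta_{p-2}. \tag{14}$$

Let $\varrho=1-1/(4\sqrt Q)\ge3/4$. We claim that $W_p\le M\varrho^p$ and $\eta_p\le M\varrho^p/(40Q)$. This holds for $p=-1$ and $p=0$. Suppose it holds below $p$. Then (13) gives

$$W_p\le M\varrho^{p-1}\Big(1-\frac1{2\sqrt Q}+\frac1{6\sqrt Q}\Big)\le M\varrho^p .$$

By (14) and the definition of $M$, we have $\|y_i^l-y_i^*\|\le5M\varrho^l$ for $0\le l\le p$. Hence $J_l\le12M\varrho^l$, and (12) gives $\eta_p\le24\zeta M\varrho^p=M\varrho^p/(40Q)$. This proves the claim, and so $\|x_j^p-x^*\|\le W_p+\eta_p\le2M\varrho^p$. ∎
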